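# A randomization-based theory for inference conditional on the baseline table in controlled trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reports of randomized trials open with a table comparing baseline covariates between the groups. Does a confidence interval keep its level for a reader who has seen that table? Under randomization alone, the exact table usually determines the allocation, and existing guarantees cover few covariates or special balance events. We answer the question for arbitrary fixed covariates and heterogeneous treatment effects. Suppose that the $J$ mean differences are read with Gaussian error of $\sigma$ standard errors, and that the largest leverage $h$ tends to zero. With group proportions $e_0$ and $e_1$, there is a sharp threshold at
$$\sigma_*^2=\frac{h\log\min(J,1/h)}{4\pi^2e_0e_1}.$$
Above it, debiased regression adjustment is asymptotically normal given the entire table, and its confidence interval is conditionally valid. Below it, the table can reveal the estimation error. The threshold vanishes, and $J$ may be of any order smaller than the sample size $N$. As a consequence, no rule that selects covariates from such a table makes the analysis of covariance more efficient than always adjusting. The reading error cannot be dropped: when $J\gg\sqrt N$, ordinary marginal balance tests beat always adjusting in some finite populations. These results address a conjecture of Zhao and Ding on preliminary testing with many covariates.

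## 1. Introduction

### 1.1 Chance imbalance and conditional inference

Randomization justifies a confidence interval by averaging over all possible allocations. The reader of a trial sees the imbalances of one allocation, and with many covariates some of them will look large. Can anything in the baseline table give that reader grounds to distrust a covariate-adjusted analysis, or give the analyst a way to improve it?

The literature offers three kinds of answer. The *model-based* answer is that the analysis of covariance is conditionally valid under a Gaussian linear model (Senn 1989).

The *conditional-test* answer restricts the Fisher randomization test to allocations with similar balance (Hennessy et al. 2016; Branson and Miratrix 2019; Johansson and Nordin 2022). It concerns sharp null hypotheses. Zhao and Johansson (2026) gave an asymptotic theory with shrinking conditioning neighborhoods, and handled many covariates by screening down to a fixed prognostic subset.

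The *large-sample* answer uses the joint normality of the estimator and the covariate differences. With $J$ fixed, the efficiently adjusted estimator is asymptotically independent of these differences (Li and Ding 2020; Sarfati and Vilfort 2026). Wang and Li (2022) allowed $J$ to grow through a normal approximation over convex sets, whose basic bound requires $J=o(N^{2/7})$. Such approximations do not give the distribution conditional on the table itself.

Zhao and Ding (2023) connected this question with preliminary testing. For fixed $J$, they showed that Lin's (2013) interval keeps its level given the result of a Mahalanobis balance test, and that adjusting only after a rejection is less efficient than always adjusting. They conjectured that their results extend to other balance criteria. They also conjectured that adjusting only for significantly imbalanced covariates may have merit in high dimensions, where least squares overfits.

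### 1.2 Our contributions

First, we prove conditional validity given the whole table, read at a vanishing level of Gaussian error. The only requirement on the covariates is that their largest leverage tends to zero. The result covers all balance criteria based on that table simultaneously.

Second, we find the smallest error for which this guarantee holds, including its constant. We also show that it does not extend to $J$ proportional to $N$.

Third, we prove a convolution theorem for the analysis of covariance after arbitrary selection of covariates from the table. For tests applied to the exact table, we give both a positive result and a counterexample.

The main tool is a conditional central limit theorem with no restriction on dimension (Proposition S1). The closest result we know is that of Lee et al. (2025) for posteriors under product priors. In our notation, their assumptions keep $\sigma$ away from zero and require $J=o(\sqrt N)$ when $\sigma$ is bounded. Our use of Poisson summation follows the idea behind the smoothing parameter of a lattice (Micciancio and Regev 2007). Adding noise to regularize conditional inference is familiar from Tian and Taylor (2018).

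### 1.3 Notation and definitions

Let $\epsilon$ be standard normal, with density $\phi$, distribution function $\Phi$ and quantiles $q_p$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Following Zhao and Ding (2023), we call an estimator asymptotically more efficient than another if its central quantile ranges are asymptotically smaller. Limits are taken as $N\to\infty$. The Supplementary Material contains the regularity conditions (Condition S1) and all proofs.

## 2. Basic setting

### 2.1 Potential outcomes and covariates

Unit $i=1,\ldots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and covariates $x_i\in\mathbb R^J$. The target $\tau$ is the average of $\tau_i=Y_i(1)-Y_i(0)$. Complete randomization assigns $N_z=Ne_z$ units to level $z$. We observe the assignment vector $Z$ and the outcomes $Y_i=Y_i(Z_i)$. Put
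$$\zeta=Z-e_11_N,\qquad s^2=e_0e_1N/(N-1),\qquad \xi=\zeta/s .$$
Then $|\xi|^2=N-1$ and $\operatorname{cov}(\xi)=I-1_N1_N^{\rm T}/N$.

The covariate matrix $X$ is centered and has rank $J$. Let $U=X(X^{\rm T}X)^{-1/2}$, $H=UU^{\rm T}$ and $h=\max_iH_{ii}\ge J/N$. Let $y_z$ be the centered vector of the $Y_i(z)$, and define
$$r=(I-H)(e_0y_1+e_1y_0),\qquad v_{\rm L}=\frac{|r|^2}{e_0e_1(N-1)},\qquad S=\frac{r^{\rm T}\xi}{|r|}.$$
The *oracle* estimator adjusts each group with its finite-population least squares coefficients. Its error is exactly $(v_{\rm L}/N)^{1/2}S$.

### 2.2 Always adjusting with many covariates

Lin's estimator matches the oracle for fixed $J$, but its bias matters when $J$ is large (Lei and Ding 2021). We use a debiased version. Up to degrees-of-freedom factors, it is the estimator of Lu et al. (2025); see also Chang et al. (2024).

Let $\hat Y(z)$ be the mean outcome in group $z$, and let $H^\circ$ be $H$ with its diagonal set to zero. Define vectors $w_z$ and $\hat y_z$ by
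$$w_{z,i}=\frac{1(Z_i=z)}{e_z}-1,\qquad \hat y_{z,i}=\frac{1(Z_i=z)\{Y_i-\hat Y(z)\}}{e_z},$$
and set
$$\hat\tau_{\rm db}=\hat Y(1)-\hat Y(0)-\frac{w_1^{\rm T}H^\circ\hat y_1-w_0^{\rm T}H^\circ\hat y_0}{N},\qquad
\widehat{\rm se}^2=\sum_{z=0,1}\frac{(e_z|\hat y_z|^2-|H\hat y_z|^2)_+}{NN_z}.$$
The interval is ${\rm CI}=\hat\tau_{\rm db}\pm q_{1-\alpha/2}\,\widehat{\rm se}$. As usual, $N\widehat{\rm se}^2$ estimates the upper bound
$$\bar v_{\rm L}=v_{\rm L}+|(I-H)(y_1-y_0)|^2/(N-1).$$

### 2.3 The baseline table and its resolution

Let $\hat\tau_x$ be the difference in covariate means. Its standardized form is $D=\operatorname{cov}(\hat\tau_x)^{-1/2}\hat\tau_x=U^{\rm T}\xi$. For covariates in general position, $D$ determines $Z$, so a conditional theory must limit the precision of the table.

We define the *table at resolution $\sigma$* as
$$W=D+\sigma G,\qquad G\sim\mathcal N(0,I_J)\ \text{ independent of } Z.$$
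Each mean difference, and each linear combination of them, is thus perturbed by $\sigma$ standard errors. Equivalently, the table is computed from covariates recorded with independent Gaussian errors, whose covariance is $\sigma^2$ times that of the covariates. The perturbation only describes the information conditioned on. It enters neither $\hat\tau_{\rm db}$ nor ${\rm CI}$.

**Definition 1.** Let $J_*=\min(J,1/h)$ and $\sigma_*^2=h\log J_*/(4\pi^2e_0e_1)$. The sequence $\sigma$ is *above the threshold* if $\sigma^2/h\to\infty$ and $\sigma^2\ge(1+\gamma)\sigma_*^2$ for some fixed $\gamma>0$.

When $J_*\to\infty$, the second requirement implies the first. When $h\to0$, every fixed $\sigma>0$ is above the threshold for large $N$. For a sense of scale, equal groups with $J=30$ and $h=0.03$ give $\sigma_*\approx0.10$.

## 3. Inference conditional on the baseline table

### 3.1 Sampling distribution and coverage rate

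Theorem 1 is the main result.

**Theorem 1.** Assume Condition S1, and let $\sigma$ be above the threshold. Then

(i) $\displaystyle\sup_x\big|\,\mathbb P\{(N/v_{\rm L})^{1/2}(\hat\tau_{\rm db}-\tau)\le x\mid W\}-\Phi(x)\big|=o_{\mathbb P}(1)$;

(ii) $\mathbb P(\tau\in{\rm CI}\mid W)=\mathbb P\{|\epsilon|\le q_{1-\alpha/2}(\bar v_{\rm L}/v_{\rm L})^{1/2}\}+o_{\mathbb P}(1)$.

The conditional coverage rate is therefore asymptotically at least $1-\alpha$, with equality under constant effects. By averaging over $W$, this holds uniformly over all events determined by $W$ whose probability is bounded away from zero. The events need not be convex, symmetric or specified in advance. If $h=O(J/N)$, the requirement on the covariates is simply $J=o(N)$.

Intuitively, treating unit $i$ moves the table by a small multiple of the $i$th row of $U$. If the density of $W$ is smooth, seeing $W$ changes the treatment probabilities by an approximately linear function of the covariates. The residual $r$ is orthogonal to every such function. The difficulty is that the perturbation gives smoothness only at the vanishing scale $\sigma$. The proof obtains the remaining smoothness from the randomization, without a normal approximation for $D$.

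### 3.2 Sharpness of the threshold

**Theorem 2.** Let $N=nJ$, where $n$ is a multiple of 4 and $J\to\infty$. Let $e_1$ have a limit in $(0,1)$.

(i) Suppose that $n\to\infty$. There are finite populations satisfying Condition S1, with all $\tau_i=0$ and $h\sim J/N$, for which the following holds. If $0\le\sigma^2\le(1-\gamma)\sigma_*^2$ for a fixed $\gamma>0$, then an explicit function $\hat S$ satisfies
$$(N/v_{\rm L})^{1/2}(\hat\tau_{\rm db}-\tau)=\hat S(W)+o_{\mathbb P}(1).$$
Consequently, $\mathbb P(\tau\in{\rm CI}\mid W)$ converges in distribution to ${\rm Bernoulli}(1-\alpha)$.

(ii) Suppose that $n$ and $\sigma$ are fixed. There are finite populations satisfying Condition S1(i)–(iii), with all leverages equal to $1/n$, for which $\liminf\mathbb E[\{\mathbb E(S\mid W)\}^2]>0$.

Just above $\sigma_*$, the table asymptotically says nothing about whether the interval covers. Just below $\sigma_*$, it can say whether the interval covers. Part (ii) shows that when $J/N$ does not vanish, even the oracle can have a conditional bias of the order of its standard error.

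The obstruction comes from discrete covariates, whose mean differences lie on a lattice. A small change in the covariates displaces this lattice by an amount proportional to the estimation error. Each row of the table carries a weak trace of the displacement, and the rows together can identify it.

## 4. Preliminary tests with variable selection

### 4.1 Arbitrary selection rules

Let the analyst use $W$, and any independent randomness, to choose a set of covariates or linear combinations of covariates. Let $\hat\tau_{\rm pt}$ be the coefficient of $Z_i$ in the least squares fit of $Y_i$ on an intercept, $Z_i$ and the chosen variables. This class includes omnibus tests, marginal tests and stepwise searches for imbalance, as well as adjustment for all covariates or none.

**Theorem 3.** Assume Condition S1, and let $\sigma$ be above the threshold. Assume also that $Jh\to0$ or $J\max_i(\tau_i-\tau)^2=o(N)$. For every sequence of measurable selection rules, there are random variables $B_N$, independent of $\epsilon$, such that
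$$\mathbb P\{(N/v_{\rm L})^{1/2}(\hat\tau_{\rm pt}-\tau)\le x\}-\mathbb P(\epsilon+B_N\le x)\to0\qquad\text{for every }x.$$
Hence, for every $x>0$,
$$\limsup\ \mathbb P\{(N/v_{\rm L})^{1/2}|\hat\tau_{\rm pt}-\tau|\le x\}\le\mathbb P(|\epsilon|\le x).$$

The additional assumption holds whenever the individual effects are bounded. Selection thus adds an independent error to that of $\hat\tau_{\rm db}$, in every such finite population. This is so even if the rule was designed with knowledge of all the potential outcomes. Whatever selection gains by avoiding overfitting is already gained by debiasing.

### 4.2 Marginal tests on the exact table

The *conventional procedure* applies a pooled two-sample $t$-test to each covariate, without perturbation. It then runs the analysis of covariance on the significant covariates.

**Theorem 4.** (i) If Condition S1 holds and $J^2h\log(2J)\to0$, the conclusions of Theorem 3 hold for the conventional procedure at any significance levels.

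(ii) Let $e_1=1/2$ and $N=nJ$, where $n$ is a multiple of 4, $n\to\infty$ and $J/\sqrt N\to\infty$. There are finite populations satisfying Condition S1, with all $\tau_i=0$ and uncorrelated covariates, and test levels tending to 5%, for which the conventional procedure satisfies
$$(N/v_{\rm L})^{1/2}(\hat\tau_{\rm pt}-\tau)\rightsquigarrow\epsilon-b\operatorname{sign}(\epsilon),\qquad b=q_{0.975}/2 .$$
It is then asymptotically strictly more efficient than $\hat\tau_{\rm db}$ and the oracle. Its central 95% quantile range is half as long.

### 4.3 A unified look and recommendation

Theorem 4(ii) shows that the advantage conjectured by Zhao and Ding (2023) can occur. It does not come from reduced overfitting, since the procedure also beats the oracle. It comes from near-ties at the critical value, in a specially constructed population. By Theorem 3, a vanishing perturbation of the table removes every such advantage.

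When the leverages are small, we therefore recommend adjusting for all covariates with $\hat\tau_{\rm db}$. Its interval needs no further correction for the imbalances that happened to occur.

## 5. Discussion

### 5.1 Scope of the threshold

The threshold is sharp as a guarantee over finite populations. Particular covariates may allow conditioning at a much finer resolution. Theorem 1 holds in probability over tables, so it does not cover events of vanishing probability.

### 5.2 Remaining cases

When $h$ is of order $J/N$, Theorem 4 leaves the conventional procedure undetermined for $J$ between roughly $N^{1/3}$ and $N^{1/2}$. Theorem 3 concerns additive regression after selection. We have not treated a fully interacted fit on a growing set of selected covariates.

# Supplementary Material

Section S1 states the regularity conditions and Section S2 gives two lemmas. Section S3 proves the conditional central limit theorem, first for independent assignments and then for complete randomization. Section S4 proves the positive results of the main text, and Section S5 gives the counterexamples.

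## S1. Notation and regularity conditions

**Condition S1.** As $N\to\infty$, for $z=0,1$:

(i) $e_1$ has a limit in $(0,1)$;

(ii) $|y_z|^2=O(N)$ and $\liminf v_{\rm L}>0$;

(iii) $\|y_z\|_\infty+\|r\|_\infty=o(\sqrt N)$;

(iv) $h\to0$.

The letter $C$ denotes a constant that may change between lines and does not depend on any dimension. The symbols $G,G',G_0,\ldots$ denote standard normal vectors, independent of each other and of $Z$ unless stated otherwise. Test functions $f$ are measurable and complex-valued, with $|f|\le1$.

We use Esseen's inequality (Petrov 1995, Chapter 5). Let $F_1,F_2$ be distribution functions with characteristic functions $\psi_1,\psi_2$, and let $F_2$ have a density bounded by 1. Then, for every $A>0$,
$$\sup_x|F_1(x)-F_2(x)|\le C\int_{-A}^A\frac{|\psi_1(t)-\psi_2(t)|}{|t|}\,dt+\frac CA. \tag{S1}$$
We also use the Gaussian shift formula
$$\mathbb Ef(G+v)=\mathbb E\{f(G)\Lambda_v\},\qquad \Lambda_v=e^{v^{\rm T}G-|v|^2/2},\qquad \operatorname{cov}(\Lambda_v,\Lambda_{v'})=e^{v^{\rm T}v'}-1. \tag{S2}$$

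## S2. Lemmas

The expansion in Lemma S1 is due to Lu et al. (2025), under slightly different conditions. We include a proof for our version.

**Lemma S1.** Under Condition S1, $(N/v_{\rm L})^{1/2}(\hat\tau_{\rm db}-\tau)=S+o_{\mathbb P}(1)$ and $N\widehat{\rm se}^2=\bar v_{\rm L}+o_{\mathbb P}(1)$.

*Proof.* For distinct indices, exchangeability and $\sum_i\zeta_i=0$ give $|\mathbb E\zeta_i^2\zeta_j\zeta_k|\le C/N$ and $|\mathbb E\zeta_i\zeta_j\zeta_k\zeta_l|\le C/N^2$. Expanding the square and applying the Cauchy–Schwarz inequality yields
$$\mathbb E(\zeta^{\rm T}A\zeta)^2\le C\|A\|_{\rm F}^2\quad\text{for every $A$ with zero diagonal}, \tag{S3}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Fix $z$ and drop the subscript. With $m=w^{\rm T}y/N=O_{\mathbb P}(N^{-1/2})$, we have $\hat y_i=(1+w_i)(y_i-m)$. Hence
$$w^{\rm T}H^\circ\hat y-w^{\rm T}Hy=-\sum_iw_iH_{ii}y_i+w^{\rm T}H^\circ\operatorname{diag}(y)w-m\,w^{\rm T}H^\circ(1_N+w).$$
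By (S3) and $H1_N=0$, the three terms are $O_{\mathbb P}(h|y|)$, $O_{\mathbb P}(\sqrt h|y|)$ and $O_{\mathbb P}(\sqrt{J/N})$. The adjusted mean of group $z$ therefore has error $w^{\rm T}(I-H)y/N+o_{\mathbb P}(N^{-1/2})$. Taking the difference between groups gives the first claim.

Next, $e_z|\hat y|^2/N=N^{-1}\sum_i(1+w_i)y_i^2-m^2=|y|^2/N+o_{\mathbb P}(1)$, because $\sum_iy_i^4=o(N^2)$. Also, $H(\hat y-y)=H\operatorname{diag}(y)w-mHw$ has norm $O_{\mathbb P}(\sqrt{hN})$. Thus
$$N\widehat{\rm se}^2=\sum_z|(I-H)y_z|^2/N_z+o_{\mathbb P}(1)=\bar v_{\rm L}+o_{\mathbb P}(1).\qquad\square$$

Lemma S2 bounds a smoothed derivative by a finite difference. It is the source of the constant in $\sigma_*$.

**Lemma S2.** Let $R:\mathbb R\to\mathbb C$ be bounded, with a bounded continuous derivative. For $0<\mu\le1$, put $R_\mu(x)=\{R(x+e_0\mu)-R(x-e_1\mu)\}/\mu$. Then
$$|\mathbb ER'(\epsilon)|\le\frac{2}{\min(e_0,e_1)}\mathbb E|R_\mu(\epsilon)|+\frac C\mu e^{-2\pi^2/\mu^2}\,\mathbb E|R'(\epsilon+e_0\mu)|.$$

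*Proof.* Let $\bar x$ be the representative of $x$ modulo $\mu$ in $\mathcal I=[-e_1\mu,e_0\mu)$. Integration by parts gives
$$\mathbb ER'(\epsilon)=\mathbb E[\epsilon\{R(\epsilon)-R(\bar\epsilon)\}]+\mathbb E[\epsilon\{R(\bar\epsilon)-R(0)\}].$$

For $x\ge e_0\mu$, the difference $R(x)-R(\bar x)$ is the sum of $\mu R_\mu(y)$ over the nonnegative points $y=x-e_0\mu-j\mu$, $j\ge0$. This half-line therefore contributes to the first term at most
$$\int_0^\infty|R_\mu(y)|\sum_{j\ge0}\mu x_j\phi(x_j)\,dy,\qquad x_j=y+e_0\mu+j\mu.$$
We have $\int_{x_j-e_0\mu}^{x_j}x\phi(x)\,dx\ge e_0\mu x_j\phi(x_j)/2$, and these intervals are disjoint subsets of $[y,\infty)$. The sum is thus at most $2\phi(y)/e_0$. The half-line $x<-e_1\mu$ is treated in the same way, with $e_1$ in place of $e_0$.

The second term equals $\int_{\mathcal I}\{R(x)-R(0)\}\Theta(x)\,dx$, where $\Theta(x)=\sum_{j\in\mathbb Z}(x+j\mu)\phi(x+j\mu)$. By Poisson summation,
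$$|\Theta(x)|\le\frac1\mu\sum_{l\ne0}\frac{2\pi|l|}{\mu}e^{-2\pi^2l^2/\mu^2}\le\frac C{\mu^2}e^{-2\pi^2/\mu^2}.$$
Finally, $\mathcal I$ has length $\mu$, and on it $|R(x)-R(0)|\le\int_{\mathcal I}|R'|\le\mathbb E|R'(\epsilon+e_0\mu)|/\phi(1)$. $\square$

## S3. Conditional central limit theorems

### S3.1 Independent assignments

**Proposition S1.** Let $\zeta_k=Z_k-e_1$, where the $Z_k$ are independent ${\rm Bernoulli}(e_1)$. Let $V$ have $K$ columns and rows $v_k$ with $|v_k|\le\mu$. Let $\lambda^2$ be the smallest eigenvalue of $V^{\rm T}V$. Put $T=V^{\rm T}\zeta+G$ and $S=d^{\rm T}\zeta$, where $v=\operatorname{var}(S)\le1$. For $0<\kappa<2\pi^2$,
$$\sup_f\big|\mathbb Ee^{{\rm i}tS}f(T)-e^{-vt^2/2}\,\mathbb Ef(T)\big|\le C\Big\{\|d\|_\infty+\mu+|V^{\rm T}d|+\|V\|\min\Big(1,\frac{\sqrt K}\lambda\Big)e^{-\kappa/\mu^2}\Big\}.$$
Here $C$ depends only on $\kappa$, an upper bound for $|t|$, and a lower bound for $e_0e_1$.

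*Proof.* We may assume $\mu\le1/2$. Choose $\eta\in(0,1/4)$ with $2\pi^2(1-2\eta)>\kappa$. For $\beta>0$, let $f_\beta(y)=\mathbb Ef(y+\sqrt\beta G)$, so that $|\nabla f_\beta|\le\beta^{-1/2}$. Define the leave-one-out functions
$$R_k^\beta(y)=\mathbb E\Big[e^{{\rm i}t(S-d_k\zeta_k)}f_\beta\Big(y+\sum_{l\ne k}\zeta_lv_l\Big)\Big],$$
and their derivatives and differences
$$a_k^\beta(y)=v_k^{\rm T}\nabla R_k^\beta(y),\qquad c_k^\beta(y)=R_k^\beta(y+e_0v_k)-R_k^\beta(y-e_1v_k).$$
Write $a^\beta$ and $c^\beta$ for the vectors with these entries.

*Step 1: the differences are bounded.* Put $\chi_k=\zeta_ke^{-{\rm i}td_k\zeta_k}$. Averaging over $\zeta_k$ gives
$$e_0e_1c_k^\beta(y)=\mathbb E\{\chi_ke^{{\rm i}tS}f_\beta(y+V^{\rm T}\zeta)\}. \tag{S4}$$
The $\chi_k$ are independent, with $|\chi_k|\le1$ and $|\mathbb E\chi_k|\le|td_k|$. So $\mathbb E|\sum_kb_k\chi_k|^2\le1+t^2|d|^2$ for every complex unit vector $b$. By duality, $|c^\beta(y)|\le C$ for all $y$.

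*Step 2: a bound on the derivatives.* Conditioning on $\zeta_k=e_0$ gives
$$|a_k^\eta(y+e_0v_k)|\le e_1^{-1}\,\mathbb E|v_k^{\rm T}\nabla f_\eta(y+V^{\rm T}\zeta)|.$$
By Minkowski's inequality, the vector with these entries has norm at most $C\|V\|$, for every $y$.

We improve this bound with Lemma S2. Let $b=\sqrt{1-2\eta}$, so that $a_k^{1-\eta}(y)=\mathbb Ea_k^\eta(y+bG)$. For $v_k\neq0$, condition on the component $G^\perp$ of $G$ orthogonal to $v_k$. Apply Lemma S2, with step $|v_k|/b\le1$, to the function $x\mapsto R_k^\eta(y+bG^\perp+bxv_k/|v_k|)$. This gives
$$|a_k^{1-\eta}(y)|\le C\,\mathbb E|c_k^\eta(y+bG)|+Ce^{-\kappa/\mu^2}\,\mathbb E|a_k^\eta(y+bG+e_0v_k)|.$$
The inequality is trivial when $v_k=0$. Step 1 and Minkowski's inequality now yield
$$\sup_y|a^{1-\eta}(y)|\le CL,\qquad L=1+\|V\|e^{-\kappa/\mu^2}.$$

*Step 3: the differences are nearly linear in $v_k$.* Fix $y$ and put $A_k^2=\mathbb E|a_k^{1-\eta}(y+\sqrt\eta G)|^2$. Then $\sum_kA_k^2\le CL^2$. By (S2) and the Cauchy–Schwarz inequality,
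$$|a_k^1(y)|\le A_k,\qquad|a_k^1(y+xv_k)-a_k^1(y)|\le C\mu A_k\quad(|x|\le1).$$
Let $g(y)=\mathbb Ee^{{\rm i}tS}f(T+y)$, so that $|\nabla g|\le1$. We have the identities
$$c_k^1(y)=\int_{-e_1}^{e_0}a_k^1(y+xv_k)\,dx,$$
$$v_k^{\rm T}\nabla g(y)=e_1e^{{\rm i}td_ke_0}a_k^1(y+e_0v_k)+e_0e^{-{\rm i}td_ke_1}a_k^1(y-e_1v_k).$$
Both right sides are within $C(\mu+\|d\|_\infty)A_k$ of $a_k^1(y)$. Hence
$$|V\nabla g(y)|\le CL,\qquad|c^1(y)-V\nabla g(y)|\le C(\mu+\|d\|_\infty)L. \tag{S5}$$
It follows that $|d^{\rm T}c^1(0)|\le C\mathcal E$, where
$$\mathcal E=\|d\|_\infty+\mu+|V^{\rm T}d|+\|V\|e^{-\kappa/\mu^2}.$$

*Step 4: a differential equation.* We follow the characteristic function method of Tikhomirov (1980). Taylor expansion gives
$$\sum_kd_k\chi_k=S-{\rm i}t\sum_kd_k^2\zeta_k^2+O(\|d\|_\infty).$$
The sum $\sum_kd_k^2\zeta_k^2$ has mean $v$ and variance at most $C\|d\|_\infty^2$. So (S4) and Step 3 imply
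$$|\mathbb E(S-{\rm i}tv)e^{{\rm i}tS}f(T)|\le C\mathcal E.$$
Thus $\psi(t)=\mathbb Ee^{{\rm i}tS}f(T)$ satisfies $|\psi'(t)+vt\psi(t)|\le C\mathcal E$ on bounded intervals. Integrating gives $|\psi(t)-e^{-vt^2/2}\psi(0)|\le C\mathcal E$. This is the claim with 1 in place of the minimum.

*Step 5: few columns.* Suppose $\lambda>0$, and put $g_j=\mathbb Ee^{{\rm i}tS}f(V^{\rm T}\zeta+2^jG)$. Apply the first bound in (S5) to the matrix $2^{-j}V$ and the function $f(2^j\cdot)$. It shows that
$$y\mapsto\mathbb Ee^{{\rm i}tS}f\{V^{\rm T}\zeta+2^j(G+y)\}$$
has Lipschitz constant at most $C(2^j+\|V\|e^{-4^j\kappa/\mu^2})/\lambda$. Its value at zero is $g_j$, and its mean at $y=\sqrt3G'$ is $g_{j+1}$.

Let $n\ge0$ be the least integer with $2^n\ge\mu\lambda/\sqrt K$. Summing over $j<n$ gives
$$|g_n-g_0|\le C\big(\mu+\sqrt K\|V\|e^{-\kappa/\mu^2}/\lambda\big).$$
The same bound holds at $t=0$. Now apply Step 4 to $2^{-n}V$, whose norm is at most $\sqrt K\|V\|/(\mu\lambda)$. This proves the claim with $\sqrt K/(\mu\lambda)$ in place of the minimum. Starting from a slightly larger $\kappa$ absorbs the factor $1/\mu$. $\square$

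### S3.2 Complete randomization

We return to the notation of Section 2, so that $S=d^{\rm T}\zeta$ with $d=r/(s|r|)$.

**Proposition S2.** Assume Condition S1. Let $\sigma$ be above the threshold, with $\sigma\le h^{1/4}$, and let $V=U/(s\sigma)$. If $\liminf Jh>0$, we may append to $V$ any block with centered columns, operator norm $o(1)$ and largest row norm $o(\sqrt h)$. Then $T=V^{\rm T}\zeta+G$ satisfies, for each $t$,
$$\sup_f\big|\mathbb Ee^{{\rm i}tS}f(T)-e^{-t^2/2}\,\mathbb Ef(T)\big|\to0 .$$

*Proof.* By passing to subsequences, assume that either $Jh\to0$ or $\liminf Jh>0$. Put $\mu_N=\sqrt h/\sigma$. Then $\sigma\le\mu_N\to0$, and
$$\max_i|v_i|\le\{1+o(1)\}\mu_N/s,\qquad\|V\|\le C/\sigma,\qquad|V^{\rm T}d|+\|d\|_\infty\to0 .$$

*Step 1: splitting the units.* Let $U_i$ be the $i$th row of $U$. There is a partition of the units into two sets such that each set $\mathcal I$ satisfies
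$$|\mathcal I|=\frac N2+O(\sqrt N),\qquad\sum_{\mathcal I}d_i=O(1),\qquad\Big|\sum_{\mathcal I}v_i\Big|=O(\sqrt N\mu_N),$$
$$\Big|\sum_{\mathcal I}d_iv_i\Big|=o(1),\qquad\Big\|\sum_{\mathcal I}U_iU_i^{\rm T}-\frac{I_J}2\Big\|=O(\sqrt{Jh}). \tag{S6}$$
Indeed, attach independent random signs to the units. The signed sums of $1$, $d_i$, $v_i$, $d_iv_i$ and $U_iU_i^{\rm T}$ have expected squared norms at most $N$, $C$, $CN\mu_N^2$, $C\mu_N^2$ and $Jh$. Some choice of signs meets all five bounds within a factor of five, and it defines the partition.

Fix one set $\mathcal I$ and let $m=|\mathcal I^c|$. Split $S=S_{\mathcal I}+S_{\mathcal I^c}$ accordingly.

*Step 2: a change of measure.* Fix $t'$ and a small $\eta>0$. For $0\le j\le m$, define
$$\Psi_j(x)=\mathbb E\Big[e^{{\rm i}t'S_{\mathcal I^c}}f\Big(x+\sum_{\mathcal I^c}\zeta_iv_i+\sqrt\eta G'\Big)\Big],\qquad
\pi_j=\frac{\mathbb P\{{\rm Bin}(m,e_1)=j\}}{\mathbb P\{{\rm Bin}(N,e_1)=N_1\}}.$$
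In $\Psi_j$, a simple random sample of $j$ units from $\mathcal I^c$ is treated. Put $F(x,j)=\pi_j\Psi_j(x)$. Set $F=0$ at other integers $j$, and interpolate linearly in $j$.

Let $\mathbb E_0$ refer to independent ${\rm Bernoulli}(e_1)$ assignments on $\mathcal I$. Complete randomization is Bernoulli assignment conditional on its total, so
$$\mathbb Ee^{{\rm i}tS_{\mathcal I}+{\rm i}t'S_{\mathcal I^c}}f(T)=\mathbb E_0\Big[e^{{\rm i}tS_{\mathcal I}}F\Big(\sum_{\mathcal I}\zeta_iv_i+\sqrt{1-\eta}\,G,\ me_1-\sum_{\mathcal I}\zeta_i\Big)\Big]. \tag{S7}$$

*Step 3: smoothness in the group size.* We claim that, uniformly in $x$, $j$ and $f$,
$$|F|\le C,\qquad|F(x,j+1)-F(x,j)|\le\frac{C\mu_N}{\sigma\sqrt N}. \tag{S8}$$
The denominator of $\pi_j$ is of order $N^{-1/2}$. By Fourier inversion, the numerator is $O(N^{-1/2})$ and its increments are $O(N^{-1})$. So $\pi_j\le C$ and $|\pi_{j+1}-\pi_j|\le CN^{-1/2}$. For $j>m(1+e_1)/2$, Chebyshev's inequality gives $\pi_j\le CN^{-1/2}$. Since $\mu_N\ge\sigma$, it remains to bound $|\Psi_{j+1}-\Psi_j|$ for $0\le j\le m(1+e_1)/2$.

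Let $\mathcal A$ be the set of $m-j$ controls in $\mathcal I^c$. Treating one random member of $\mathcal A$ gives a simple random sample of size $j+1$. Write $\Lambda_i$ for the factor in (S2) with shift $v_i/\sqrt\eta$, evaluated at $G'$. Then
$$|\Psi_{j+1}(x)-\Psi_j(x)|\le\mathbb E\Big|\frac1{m-j}\sum_{i\in\mathcal A}(e^{{\rm i}t'd_i}\Lambda_i-1)\Big|.$$
Replacing the average over $\mathcal A$ by the average over $\mathcal I^c$ costs $O(N^{-1/2})$, by the variance formula for a simple random sample. Replacing $e^{{\rm i}t'd_i}$ by 1 then costs at most $Cm^{-1}\sum|d_i|=O(N^{-1/2})$. By (S2) and (S6), the remaining average has second moment
$$\frac1{m^2}\sum_{i,l\in\mathcal I^c}(e^{v_i^{\rm T}v_l/\eta}-1)\le\frac C{m^2}\Big(\Big|\sum_{\mathcal I^c}v_i\Big|^2+\|V\|^2\sum_{\mathcal I^c}|v_i|^2\Big)\le\frac{C\mu_N^2}{\sigma^2N}.$$
This proves (S8).

*Step 4: applying Proposition S1.* Put $\ell=\sigma(N/\mu_N)^{1/2}$. By (S8), replacing $\sum_{\mathcal I}\zeta_i$ by $\sum_{\mathcal I}\zeta_i+\ell G_0$ changes (S7) by $O(\mu_N^{1/2})$. After this change, the factor $F$ is a bounded function of $V_*^{\rm T}\zeta_{\mathcal I}+(G,G_0)$, where
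$$V_*=\big((1-\eta)^{-1/2}V_{\mathcal I},\ \ell^{-1}1_{\mathcal I}\big).$$
Since $h\ge1/N$, we have $1/\ell\le\mu_N^{3/2}$. Hence the squared row norms of $V_*$ are at most
$$\mu^2=\frac{\{1+o(1)\}\mu_N^2}{(1-\eta)e_0e_1}.$$
Moreover, $\|V_*\|\le C/\sigma$, and $|V_*^{\rm T}d_{\mathcal I}|\to0$ by (S6).

If $\liminf Jh>0$, then $\|V_*\|\le Ch^{-1/2}\le CJ_*^{1/2}$. If $Jh\to0$, then $K=J+1$, and by (S6) the Gram matrix of $(U_{\mathcal I},N^{-1/2}1_{\mathcal I})$ is within $o(1)$ of $I/2$ in operator norm. The smallest singular value of $V_*$ is then at least $\mu_N^{1/2}/(C\sigma)$. In both cases, the last term in Proposition S1 is at most
$$C(J_*/\mu_N)^{1/2}e^{-\kappa/\mu^2}.$$
Definition 1 gives $2\pi^2e_0e_1/\mu_N^2\ge(1+\gamma)(\log J_*)/2$. For $\kappa$ close to $2\pi^2$ and $\eta$ small, it follows that $\kappa/\mu^2\ge(\log J_*)/2+c/\mu_N^2$ for some $c>0$. So this term tends to zero.

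Apply Proposition S1, and use (S7) at both $t$ and $0$. Uniformly in $f$,
$$\mathbb Ee^{{\rm i}tS_{\mathcal I}+{\rm i}t'S_{\mathcal I^c}}f(T)=e^{-t^2e_0e_1|d_{\mathcal I}|^2/2}\,\mathbb Ee^{{\rm i}t'S_{\mathcal I^c}}f(T)+o(1).$$
Use this first with $t'=t$, and then with the two sets exchanged and $t'=0$. The result follows because $e_0e_1|d|^2\to1$. $\square$

## S4. Proofs of the results on validity and efficiency

In the next two proofs we may assume $\sigma\le h^{1/4}$. Indeed, $\min(\sigma,h^{1/4})$ is above the threshold, and the original table is obtained from the finer one by adding independent noise.

*Proof of Theorem 1.* By duality, Proposition S2 says that $\mathbb E|\mathbb E(e^{{\rm i}tS}\mid W)-e^{-t^2/2}|\to0$ for each $t$. This expectation is at most $2|t|$. Apply (S1) conditionally on $W$, take expectations, and use dominated convergence. Letting $A\to\infty$ gives
$$\mathbb E\sup_x|\mathbb P(S\le x\mid W)-\Phi(x)|\to0.$$
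By Markov's inequality, an event of vanishing probability has conditional probability $o_{\mathbb P}(1)$. Both claims now follow from Lemma S1. $\square$

*Proof of Theorem 3.* Write the projection onto the chosen variables as $UPU^{\rm T}$. The orthogonal projection $P$ depends on $W$ and on independent randomness, which we suppress in the notation. Put $\delta=y_1-y_0$ and $\tilde D=U^{\rm T}\operatorname{diag}(\delta)\xi$.

Up to an additive constant, the observed outcome vector is $\tau Z+e_0y_0+e_1y_1+s\operatorname{diag}(\delta)\xi$. The Frisch–Waugh–Lovell formula and the identity $\zeta_i^2=e_0e_1+(e_0-e_1)\zeta_i$ give
$$\Big(\frac N{v_{\rm L}}\Big)^{1/2}(\hat\tau_{\rm pt}-\tau)=\frac{S+B}{1-D^{\rm T}PD/(N-1)}, \tag{S9}$$
where
$$|r|B=D^{\rm T}U^{\rm T}(e_0y_1+e_1y_0)-D^{\rm T}PU^{\rm T}(e_0y_0+e_1y_1)-sD^{\rm T}P\tilde D .$$
Since $\mathbb E|D|^2=J=o(N)$, the denominator in (S9) is $1+o_{\mathbb P}(1)$. In particular, $\hat\tau_{\rm pt}$ is well defined with probability tending to one.

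*Step 1: the form of $B$.* We show that, for a table $T=V^{\rm T}\zeta+\bar G$ allowed by Proposition S2,
$$B=b_0(T)+b(T)^{\rm T}\bar G+o_{\mathbb P}(1),\qquad|b(T)|\le C. \tag{S10}$$
The first two terms of $B$ have this form, because $D=W-\sigma G$ and $|y_z|\le C|r|$. For the third term, pass to subsequences.

If $Jh\to0$, then $\mathbb E|\tilde D|^2\le h|\delta|^2$. The third term is $O_{\mathbb P}(\sqrt{Jh})$, and we take $T=W/\sigma$.

If $\liminf Jh>0$, choose $\tilde\sigma>0$ with $\|\delta\|_\infty=o(\tilde\sigma)$ and $\tilde\sigma^2J=o(N)$. Put $\tilde W=\tilde D+\tilde\sigma G'$, $T=(W/\sigma,\tilde W/\tilde\sigma)$ and $\bar G=(G,G')$. The appended block is $\operatorname{diag}(\delta)U/(s\tilde\sigma)$. Centering its columns does not change $T$, and it then meets the requirements of Proposition S2. We have
$$D^{\rm T}P\tilde D=W^{\rm T}P\tilde W-\sigma\tilde W^{\rm T}PG-\tilde\sigma W^{\rm T}PG'+\sigma\tilde\sigma G^{\rm T}PG'.$$
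In the two middle terms, the coefficients of $G$ and $G'$ have norm $O_{\mathbb P}(\tilde\sigma\sqrt J)=o_{\mathbb P}(|r|)$. The last term is also $O_{\mathbb P}(\tilde\sigma\sqrt J)$, because $G'$ is independent of $(G,P)$. Truncating the coefficients proves (S10).

*Step 2: asymptotic independence.* Write $\bar G=\sqrt{1-\eta}\,G_1+\sqrt\eta\,G_2$ and $T'=V^{\rm T}\zeta+\sqrt{1-\eta}\,G_1$. For a small fixed $\eta$, the resolution $\sigma\sqrt{1-\eta}$ is still above the threshold. So Proposition S2 applies to $T'$ after rescaling.

Given $(Z,\bar G)$, the vector $G_2/\sqrt\eta$ is normal with mean $\bar G$ and covariance $\eta^{-1}(1-\eta)I$. Therefore, with $b_0$ and $b$ evaluated at $T$,
$$\mathbb Ee^{{\rm i}t'S+{\rm i}t(b_0+b^{\rm T}\bar G)}=\mathbb E\Big[e^{{\rm i}t'S}\exp\Big\{{\rm i}tb_0+\frac{{\rm i}t\,b^{\rm T}G_2}{\sqrt\eta}+\frac{t^2(1-\eta)|b|^2}{2\eta}\Big\}\Big].$$
The second factor is a bounded function of $(T',G_2)$, and $G_2$ is independent of $(Z,T')$. Integrate out $G_2$ and the suppressed randomness, and apply Proposition S2. Comparing $t'=t$ with $t'=0$ gives
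$$\mathbb Ee^{{\rm i}t(S+B)}-e^{-t^2/2}\,\mathbb Ee^{{\rm i}tB}\to0 .$$

*Step 3: conclusion.* Take $\epsilon$ independent of everything else, and set $B_N=B$. The last difference is at most $2|t|$ in modulus, and $\epsilon+B$ has a density bounded by 1. By (S1),
$$\sup_x|\mathbb P(S+B\le x)-\mathbb P(\epsilon+B\le x)|\to0.$$
This step does not require $B$ to be tight. Together with (S9), it proves the first claim. The second follows because $\mathbb P(|\epsilon+c|\le x)$ is largest at $c=0$. $\square$

*Proof of Theorem 4(i).* Take $\sigma^2=\{h\log(2J)\}^{1/2}/J$. Then $\sigma$ is above the threshold, $J\sigma\to0$ and $Jh\to0$.

The pooled $t$-statistic for covariate $j$ is an increasing function of $a_j^{\rm T}\xi$, where $a_j$ is the $j$th column of $X$ scaled to unit length. Note that $\|a_j\|_\infty\le\sqrt h$. The Berry–Esseen bound for simple random sampling (Höglund 1978) states that
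$$\sup_x|\mathbb P(a_j^{\rm T}\xi\le x)-\Phi(x)|\le C\sum_i|a_{j,i}|^3\le C\sqrt h.$$
Using $W$ in place of $D$ adds an independent $\mathcal N(0,\sigma^2)$ variable to $a_j^{\rm T}\xi$. This changes the decision of test $j$ with probability at most $C(\sigma+\sqrt h)$. By the union bound, the two selected sets agree with probability tending to one, and Theorem 3 applies. $\square$

## S5. Proofs of the results on sharpness

### S5.1 A family of finite populations

Divide the units into $J$ blocks of size $n$. Let $a_j$ equal $n^{-1/2}$ on one half of block $j$, $-n^{-1/2}$ on the other half, and zero elsewhere. Let $\bar a=J^{-1/2}\sum_ja_j$. Let $w$ have entries $\pm N^{-1/2}$ and sum to zero on every half-block. Then $a_1,\ldots,a_J,w$ are centered and orthonormal.

Rotate the plane spanned by $\bar a$ and $w$ through an angle $\theta$. The images of $a_j$ and $w$ are
$$\tilde a_j=a_j+J^{-1/2}\{(\cos\theta-1)\bar a+w\sin\theta\},\qquad u=w\cos\theta-\bar a\sin\theta .$$
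Take $X=U=(\tilde a_1,\ldots,\tilde a_J)$. Let both potential outcome vectors equal $\sqrt N(u+\beta U1_J)$, where $\beta^2J=O(1)$.

Then $r=\sqrt Nu$ and $S=u^{\rm T}\xi$. The leverages are $1/n\pm(\sin2\theta)/N$. Condition S1(i)–(iii) hold, and (iv) holds if $n\to\infty$. The table has entries
$$D_j=\frac{k_j}{s\sqrt n}+\frac{\Delta}{\sqrt J},\qquad\Delta=\{(\cos\theta-1)\bar a+w\sin\theta\}^{\rm T}\xi,$$
where the integer $k_j$ is the difference between the numbers treated in the two halves of block $j$.

Put $\nu=2\pi s\sqrt n$ and $\rho=e^{-\nu^2\sigma^2/2}$, and define $Q=J^{-1/2}\sum_j\sin(\nu W_j)$. Given $Z$, the $W_j$ are independent. Hence
$$\mathbb E(Q\mid Z)=\rho\sqrt J\sin(\nu\Delta/\sqrt J),\qquad\operatorname{var}(Q\mid Z)\le1. \tag{S11}$$
If $\theta\to0$, we also have
$$\Delta/\sin\theta=S+O_{\mathbb P}(\theta). \tag{S12}$$

### S5.2 Conditional distributions

*Proof of Theorem 2.* For (i), let $m=\min(n,J)$, which satisfies $m\sim J_*$. Take $\beta=0$ and $\theta=(m/n)^{1/2}/\log m$. The assumption on $\sigma$ gives $\rho\ge m^{-(1-\gamma+o(1))/2}$. Thus $\nu\theta/\sqrt J\to0$ and $\rho\nu\theta\to\infty$. By (S11) and (S12),
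$$\hat S(W):=\frac Q{\rho\nu\sin\theta}=S+o_{\mathbb P}(1).$$
Lemma S1 gives the first claim. Since $\bar v_{\rm L}=v_{\rm L}$ and $S\rightsquigarrow\epsilon$, the events $\{\tau\in{\rm CI}\}$ and $\{|\hat S(W)|\le q_{1-\alpha/2}\}$ differ with vanishing probability. This gives the second claim.

For (ii), take $\beta=0$ and $\theta=\pi/2$. Then $\mathbb E(S\Delta)=1$ and $\mathbb E\Delta^2=2$. By (S3), $\mathbb E\Delta^4$ is bounded. So (S11) gives $\mathbb E(SQ)=\rho\nu+O(J^{-1/2})$ and $\mathbb EQ^2\le1+2\nu^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\{\mathbb E(S\mid W)\}^2]\ge\frac{\rho^2\nu^2}{1+2\nu^2}+o(1).$$
The right side has a positive limit. $\square$

### S5.3 The conventional procedure

*Proof of Theorem 4(ii).* Here $J/n\to\infty$. Take $\theta=1/\log n$. Let $k$ be the integer nearest to $q_{0.975}s\sqrt n$, and put $c=k/(s\sqrt n)$. Select covariate $j$ when $|D_j|>c$. This is a pooled $t$-test whose level tends to 5%.

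By (S12), with probability tending to one we have $0<|\Delta|/\sqrt J<1/(s\sqrt n)$ and $\operatorname{sign}(\Delta)=\operatorname{sign}(S)$. On this event, covariate $j$ is omitted exactly when $|k_j|<k$ or $k_j=-k\operatorname{sign}(S)$. Therefore
$$\sum_{j\text{ omitted}}D_j=\sum_j\frac{k_j1(|k_j|<k)}{s\sqrt n}-c\operatorname{sign}(S)\,\#\{j:k_j=-k\operatorname{sign}(S)\}+O_{\mathbb P}(\sqrt J).$$
Exchanging the halves of block $j$ preserves the law of $Z$ and changes only the sign of $k_j$. The terms of the first sum are thus bounded, centered and uncorrelated, and that sum is $O_{\mathbb P}(\sqrt J)$.

Let $p_n=\mathbb P\{{\rm Bin}(n,1/2)=n/2+k\}$, which is of order $n^{-1/2}$ by Stirling's formula. Since $n^2/N\to0$, every assignment of $2n$ given units has probability $\{1+o(1)\}2^{-2n}$, uniformly. For each sign, the count $\#\{j:k_j=\pm k\}$ therefore has mean $\{1+o(1)\}Jp_n$ and second factorial moment $\{1+o(1)\}J^2p_n^2$. As $Jp_n/\sqrt J\to\infty$, each count equals $Jp_n\{1+o_{\mathbb P}(1)\}$ and dominates the other terms.

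Take $\beta=b/(cJp_n)$, so that $\beta^2J\to0$. In (S9), we then have
$$B=\beta\sum_{j\text{ omitted}}D_j=-b\operatorname{sign}(S)+o_{\mathbb P}(1).$$
This gives the stated limit.

It remains to compare quantile ranges. For $0<x\le b$,
$$\mathbb P\{|\epsilon-b\operatorname{sign}(\epsilon)|\le x\}=2\int_0^x\{\phi(b-y)+\phi(b+y)\}\,dy\ge2e^{-b^2/2}\,\mathbb P(|\epsilon|\le x),$$
and $2e^{-b^2/2}>1$. For $x\ge b$, the left side equals $\mathbb P(|\epsilon|\le b+x)$. This exceeds $\mathbb P(|\epsilon|\le x)$, and it equals $0.95$ at $x=b$. $\square$
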